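\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[noadjust]{cite}

\newcommand{\HF}{\mbox{$\mathsf{HF}$}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lossless Expansion of Folded Reed--Solomon Codes,\\ with a Sharp Threshold in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear hash families used for hierarchical recovery in compressive sensing are Reed--Solomon codes, and merging their rows in groups of $s$ gives folded Reed--Solomon codes.
We ask for which $t$ these codes are lossless expanders on sets of $t$ codewords.
Earlier results of this kind need the folding $s$, or the inverse of the rate, to grow like a power of $t$.
We prove that, over every finite field, folding $s\geq 2\lceil\log_2 t\rceil$ suffices when the rate is at most $c/(\log^3 t\,\log m)$, where $m$ is the block length and $c$ depends only on the permitted loss.
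In characteristic two we determine the threshold.
For full-length codes of dimension $\alpha\to\infty$ over a field of order $q=\alpha^{\rho+o(1)}$, with $\rho>1$ fixed and $\omega(\log\alpha)\leq s\leq\alpha^{o(1)}$, lossless expansion holds up to $t=2^{(\rho+o(1))s}$ and no further.
Thus, unlike Parvaresh--Vardy codes, these codes need an alphabet of size superpolynomial in $t$.
In the same range we find the exponent of expansion beyond the threshold.
With somewhat more rows, and given recovery algorithms for the ingredient matrices, signals with noise are recovered in additional time polynomial in the sparsity and the logarithm of the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

A signal with few large coordinates can be reconstructed from far fewer linear measurements than its dimension \cite{CandesTao}.
To exploit this in very high dimension, one wants a measurement matrix that has a short description, together with a recovery method that does not visit every coordinate.

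A signal $\mathbf{x}\in\mathbb{R}^n$ with no more than $t$ nonzero coordinates is \emph{$t$-sparse}.
For any $\mathbf{x}$, let $\sigma_t(\mathbf{x})$ be its $\ell_1$-distance from the nearest $t$-sparse signal.
A matrix $B$ has \emph{$(\ell_0,t)$-recoverability} when $\mathbf{x}\mapsto B\mathbf{x}$ is injective on $t$-sparse signals.
In the presence of noise one asks for more: from $B\mathbf{x}$, compute $\mathbf{x}^*$ with $\|\mathbf{x}-\mathbf{x}^*\|_1=O(\sigma_t(\mathbf{x}))$.

Colbourn, Horsley, and Syrotiuk \cite{CHS}, continuing \cite{CHM}, build $B$ from small ingredient matrices and a hash family.
Each ingredient recovers one hashed copy of the signal, and the copies are then combined.
To combine them in sublinear time, they use the \emph{linear} hash family whose columns are the polynomials of degree less than $\alpha$ over $\F_q$ and whose rows are evaluation points.
This is a Reed--Solomon code, and it also underlies the matrices of DeVore \cite{DeVore}.
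For signals of arbitrary sign their method uses about $\alpha t^2/4$ rows and examines up to $t^\alpha$ candidate columns.
Over large fields, $O(\alpha t)$ rows give the separation that they need \cite{BlackburnWild}.

A different property is enough for recovery.
It suffices that the hash family be a \emph{lossless expander}: every set of at most $t$ columns shows almost as many symbols in an average row as it has columns \cite{Berinde}.
For fixed $\alpha$, Lund and Potukuchi \cite{LP} obtain this property from roughly $\sqrt{t}$ random rows of the linear hash family.
A simple way to strengthen the family is to merge its rows in groups of $s$, which produces the \emph{folded} Reed--Solomon code of Guruswami and Rudra \cite{GR}.
How much sparsity does a given amount of folding support?

Two close relatives suggest an answer.
Parvaresh--Vardy codes \cite{GUV}, and multiplicity codes in large characteristic \cite{KT}, are lossless expanders with polylogarithmically many rows and about $t^{1+\delta}$ symbols, for any fixed $\delta>0$.
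One might therefore expect folded codes to expand up to $t=q^{(1-\delta)s}$.
Much less has been proved.
Guruswami, Umans, and Vadhan \cite{GUV} show that folded codes are \emph{lossy} condensers: they obtain about $t^{1-\delta}$ symbols from $t$ columns, which does not exclude cancellation in a signal.
Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ}, using the subspace designs of \cite{GK}, prove an entropy inequality that gives lossless expansion with $O((\alpha/s)\log t)$ rows when $s\geq 2t$.
Their method needs $s$ to be at least the dimension spanned by the $t$ columns.

In this paper we settle the question asymptotically in characteristic two, for a broad range of parameters, and prove the positive half for every finite field.
First, $s\geq 2\lceil\log_2t\rceil$ suffices for lossless expansion once there are $C(\alpha/s)\log(16\alpha/s)\log^3t$ rows, where $C$ depends only on the permitted loss (Theorem~\ref{thm:log}).
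This reduces the folding exponentially, at a polylogarithmic cost in rows.

Secondly, the expectation above is false.
Take $q=\alpha^{\rho+o(1)}$ to be a power of two, with $\rho>1$ fixed and $\alpha\to\infty$.
Let $\omega(\log\alpha)\leq s\leq\alpha^{o(1)}$, and use all available rows.
Then for $1\leq\kappa\leq s$, the least average number of symbols shown by $q^\kappa$ columns is
\[
q^\kappa\,\min\Bigl\{1,\frac{2^s}{\alpha^{\kappa}}\Bigr\}\,\alpha^{o(\kappa)},
\]
and lossless expansion ends at $t=2^{(\rho+o(1))s}$ (Theorem~\ref{thm:sharp}).
Beyond that point no choice of ingredient matrices permits even exact recovery.
In particular, the loss of entropy in \cite{GUV} is a property of the code, and no better analysis can remove it.

Thirdly, with somewhat more rows, the $t^\alpha$ candidates of \cite{CHS} can be replaced by a computation that is polynomial in $t$ and $\log n$ and that tolerates noise (Theorem~\ref{thm:noise}).
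These results concern folded Reed--Solomon codes.
We do not claim better parameters for expanders or measurement matrices in general, and in large characteristic the threshold remains open.

Several ideas are borrowed.
Predicting a value of a polynomial from preceding values goes back to \cite{TZS,SU}.
Interpolation in shifted copies of a polynomial, and the identification of the shift with a Frobenius map, are from \cite{GR,GUV}.
The repeated removal of the nonsingular solutions of a minimal equation follows Kalev and Ta-Shma \cite{KT}, who use differential equations.
Additive structure has long been a source of bad examples for unfolded codes \cite{GRlimits,BKR}.

Section~\ref{sec:hf} defines the hash families.
Section~\ref{sec:expansion} proves the bounds on their expansion.
Section~\ref{sec:recovery} treats recovery, and Section~\ref{sec:conclusion} lists what is left open.

\section{Hash Families and Folding}\label{sec:hf}

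\subsection{Column Replacement and Expansion}

A \emph{hash family} \HF$(m;n,k)$ is an $m\times n$ array $P$ with entries from a set of $k$ symbols.
We number the rows $0,\dots,m-1$ and write $\pi_i(f)$ for the entry in row $i$ and column $f$.
The \emph{projection} $\Pi_i\mathbf{x}\in\mathbb{R}^k$ of a signal $\mathbf{x}\in\mathbb{R}^n$ has, at the symbol $y$, the coordinate $\sum_{f:\pi_i(f)=y}x_f$.
Given \emph{ingredient} matrices $A^0,\dots,A^{m-1}$, each with $k$ columns, their \emph{column replacement} into $P$ is the matrix $B$ obtained by stacking the matrices $A^i\Pi_i$.

For a set $S$ of columns put
\[
\Gamma(S)=\frac1m\sum_{i=0}^{m-1}|\pi_i(S)|.
\]
The family is \emph{$(t,\eta)$-expanding} if $\Gamma(S)\geq(1-\eta)|S|$ whenever $|S|\leq t$.
Lossless expansion means that this holds for a small constant $\eta$.

We always establish expansion in the same way.
For each $f\in S$ we declare at most $\eta m$ rows to be \emph{lost}, so that whenever distinct $u,v\in S$ share a symbol in a row, that row is lost for $u$ or for $v$.
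In each row, the columns that have not lost it then carry distinct symbols, and hence $\Gamma(S)\geq(1-\eta)|S|$.

\subsection{Folded Linear Hash Families}

Let $\gamma$ be a primitive element of $\F_q$, and for $f\in\F_q[X]$ and $b\in\mathbb{Z}$ write $f[b]=f(\gamma^b)$.
Intervals such as $[a,b)$ consist of integers.
Throughout, $s$, $\alpha$, and $m$ are positive integers with
\begin{equation}\label{eq:standing}
s\leq\alpha\qquad\mbox{and}\qquad 2\alpha\leq ms\leq q-1 .
\end{equation}
From now on $P$ denotes the \HF$(m;q^\alpha,q^s)$ whose columns are the polynomials of degree less than $\alpha$, with
\[
\pi_i(f)=\bigl(f[is],f[is+1],\dots,f[is+s-1]\bigr).
\]
Its columns form the folded Reed--Solomon code of block length $m$ and rate $\alpha/(ms)$.
We call $P$ \emph{full} when $m=\lfloor(q-1)/s\rfloor$.
In that case $ms\geq q-s$, so that $m\geq q/(2s)$.

The familiar cube construction (see, for example, \cite{MPS}) limits how few rows can be used.
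Any $\lfloor(\alpha-1)/s\rfloor$ rows vanish on a common nonzero column.
If the rows can be split into $\lfloor\log_2t\rfloor$ such groups, the subset sums of these columns form a set $S$ with $|S|\leq t$ in which every column has a partner in every row.
Hence $(t,\eta)$-expansion with $\eta<1/2$ requires
\begin{equation}\label{eq:cube}
m>\lfloor(\alpha-1)/s\rfloor\,\lfloor\log_2t\rfloor .
\end{equation}

\section{Expansion of Folded Hash Families}\label{sec:expansion}

\subsection{Logarithmic Folding}

Any $2^\lambda$ polynomials satisfy a common equation that is multilinear in $\lambda+1$ shifts.
Such an equation can be solved for its last variable, so two of the polynomials that have agreed for $\lambda$ steps can part only at a zero of a denominator.

\begin{lemma}\label{lem:predict}
Suppose that $\lambda$ and $L$ are positive integers and that $S$ is a set of at most $2^\lambda$ columns of $P$.
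Then there are sets $Z_f^L\subseteq\mathbb{Z}$ for $f\in S$, each a union of at most $\lambda\alpha$ residue classes modulo $q-1$, with the following property.
If $u,v\in S$ satisfy $u[b]\neq v[b]$ and $u[b-jL]=v[b-jL]$ for $1\leq j\leq\lambda$, then $b\in Z_u^L\cup Z_v^L$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|S|$, the empty case being trivial.
Give $X$ weight $1$ and each of $Y_0,\dots,Y_\lambda$ weight $\alpha-1$.
Let $\mathcal{Q}$ be the space of polynomials that are multilinear in the $Y_j$ and have weighted degree at most $\Delta=(\lambda+1)(\alpha-1)$.
The average weight of a multilinear monomial in the $Y_j$ is $\Delta/2$, so
\[
\dim\mathcal{Q}=2^{\lambda+1}(\Delta+1-\Delta/2)=2^\lambda(\Delta+2)>|S|(\Delta+1).
\]
For $Q\in\mathcal{Q}$, the polynomial $Q_f=Q(X,f(X),f(\gamma^LX),\dots,f(\gamma^{\lambda L}X))$ has degree at most $\Delta$.
Hence some nonzero $Q\in\mathcal{Q}$ has $Q_f=0$ for all $f\in S$.
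Every such $Q$ involves one of the $Y_j$.
Choose $Q$ so that the largest index $j$ that occurs is as small as possible, and write $Q=AY_j+R$, where $A\neq0$ and $A,R\in\F_q[X,Y_0,\dots,Y_{j-1}]$.
Because $A\in\mathcal{Q}$, minimality shows that $S_0=\{f\in S:A_f\neq0\}$ is not empty.

For $f\in S_0$ let $Z_f^L=\{b:A_f(\gamma^{b-jL})=0\}$, noting that $\deg A_f\leq\lambda(\alpha-1)$.
For the remaining columns apply the inductive hypothesis to $S\setminus S_0$.
We need only check a pair $u,v$ as in the statement with $v\in S_0$.
At $X=\gamma^{b-jL}$ we have $A_u=A_v$ and $R_u=R_v$.
Subtracting $Q_v=0$ from $Q_u=0$ there gives $A_v(\gamma^{b-jL})(u[b]-v[b])=0$, so $b\in Z_v^L$.
\end{IEEEproof}

With $L=1$, Lemma~\ref{lem:predict} bounds the number of places at which a run of agreements can end.
A run can have length nearly $\alpha$, however, so this alone gives a bound that is quadratic in $\alpha$.
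By using many step sizes we obtain one that is nearly linear.

\begin{lemma}\label{lem:runs}
Suppose that $1\leq\lambda\leq w\leq\alpha$ are integers and that $S$ is a set of at most $2^\lambda$ columns of $P$.
Then there are sets $E_f\subseteq[0,ms)$ for $f\in S$ with
\[
|E_f|\leq 64\lambda^3\alpha\log_2(8\alpha/w)
\]
such that, whenever $a\in[0,ms)$ and distinct $u,v\in S$ satisfy $u[b]=v[b]$ for all $b\in[a,a+w)$, we have $a\in E_u\cup E_v$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:standing}), the interval $I=[0,ms+2\alpha)$ meets each residue class modulo $q-1$ at most twice.
Call $M\in\{1,2,4,\dots\}$ a \emph{scale} if $w/2<\lambda M<2\alpha$.
There are at most $\log_2(8\alpha/w)$ scales.
Let $C_f$ consist of those $b\in I$ for which there is a scale $M$ such that $b\in Z_f^L$ for at least $M/4$ values $L\in\{1,\dots,M\}$.
Because $|Z_f^L\cap I|\leq2\lambda\alpha$, each scale contributes at most $8\lambda\alpha$ elements to $C_f$.

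Let $E_f$ consist of those $a\in[0,ms)$ for which
\begin{equation}\label{eq:dense}
|C_f\cap[a,a+g)|>\frac{g}{8\lambda^2}\qquad\mbox{for some integer }g\geq1 .
\end{equation}
By repeatedly taking the least element of $E_f$ not yet covered, we cover $E_f$ with disjoint intervals that satisfy (\ref{eq:dense}).
Thus $|E_f|\leq8\lambda^2|C_f|$, which gives the stated bound.

Now suppose that distinct $u,v\in S$ agree on $[a,a+w)$ but that $a\notin E_u\cup E_v$.
Let $D=\{b\in[a,a+2\alpha):u[b]\neq v[b]\}$.
The $2\alpha$ evaluation points are distinct, so $|D|>\alpha$.
We claim that $D\subseteq C_u\cup C_v$.
Since (\ref{eq:dense}) fails for both $u$ and $v$, the claim gives $|D|\leq2\alpha/(4\lambda^2)<\alpha$, a contradiction.

To prove the claim, take $b\in D$ and assume that all smaller elements of $D$ lie in $C_u\cup C_v$.
Put $g=b-a$, so that $\lambda\leq w\leq g<2\alpha$.
Let $M$ be the power of two with $\lambda M\leq g<2\lambda M$; it is a scale.
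Then
\[
|D\cap[a,b)|\leq\frac{g}{4\lambda^2}<\frac{M}{2\lambda}.
\]
The integers $b-jL$ with $1\leq j\leq\lambda$ and $1\leq L\leq M$ all lie in $[a,b)$, and any given integer has this form for at most $\lambda$ values of $L$.
So for more than $M/2$ values of $L$, none of $b-L,\dots,b-\lambda L$ is in $D$.
For each of these values Lemma~\ref{lem:predict} gives $b\in Z_u^L\cup Z_v^L$.
Hence $b\in C_u\cup C_v$.
\end{IEEEproof}

\begin{theorem}\label{thm:log}
Suppose that $t\geq2$ and that $s\geq\lambda=\lceil\log_2t\rceil$.
Then $P$ is $(t,\eta)$-expanding for
\[
\eta=\frac{256\,\lambda^3\alpha\log_2(16\alpha/s)}{m(s-\lambda+1)} .
\]
\end{theorem}

\begin{IEEEproof}
Given $S$ with $|S|\leq t$, apply Lemma~\ref{lem:runs} with $w=\max(\lambda,\lceil s/2\rceil)$.
Then $s/2\leq w\leq s$ and $s-w+1\geq(s-\lambda+1)/2$.
Declare row $i$ lost for $f$ if at least half of the integers $is,\dots,is+s-w$ lie in $E_f$.
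If distinct $u,v\in S$ share a symbol in row $i$, then all of these integers lie in $E_u\cup E_v$, so the row is lost for one of them.
The number of rows lost for $f$ is at most $2|E_f|/(s-w+1)\leq\eta m$.
\end{IEEEproof}

For $s\geq2\lambda$, Theorem~\ref{thm:log} asks for $512\eta^{-1}\lambda^3(\alpha/s)\log_2(16\alpha/s)$ rows.
For fixed $\eta$ and $\alpha>s$, this is within a factor $O(\log^2t\,\log(16\alpha/s))$ of (\ref{eq:cube}).

In the language of coding theory, expansion gives list recovery with nearly the smallest possible output list.
Suppose that a list of $\ell$ symbols is prescribed in each row, and that $\varepsilon>\eta$.
A set $S$ of at most $t$ columns, each of which meets $\varepsilon m$ of the lists, satisfies $(1-\eta)|S|\leq\Gamma(S)\leq\ell+(1-\varepsilon)|S|$.
So if $t>\ell/(\varepsilon-\eta)$, there are at most $\ell/(\varepsilon-\eta)$ such columns in all.

\subsection{Larger Sets of Columns}

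When $q$ is much larger than $\alpha$, the first few shifts can be used with high degree.
In this subsection the \emph{value} of $Q\in\F_q[X,Y_0,Y_1,\dots]$ at a column $f$ is $Q_f=Q(X,f(X),f(\gamma X),\dots)$.
Monomials in the $Y_j$ are \emph{independent on $S$} if their vectors of values at the columns of $S$ are linearly independent over $\F_q(X)$.

\begin{lemma}\label{lem:frob}
Suppose that $\kappa$ and $H$ are positive integers and that $S$ is a set of at most $q^\kappa$ columns of $P$.
Then there are at least $|S|/H^\kappa$ monomials in $Y_0,\dots,Y_{\kappa-1}$, with all exponents at most $q/H$, that are independent on $S$.
\end{lemma}

\begin{IEEEproof}
The polynomial $X^{q-1}-\gamma$ is irreducible over $\F_q$, and $f(\gamma X)\equiv f(X)^q$ modulo it for every $f\in\F_q[X]$ \cite{GR}.
In the quotient field the columns of $S$ remain distinct, and the monomials with exponents in $[0,q)^\kappa$ take the values $f^0,f^1,\dots,f^{q^\kappa-1}$ at $f$.
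These values form a Vandermonde matrix of rank $|S|$.

The set $[0,q)^\kappa$ is covered by $H^\kappa$ translates of the box $[0,\lceil q/H\rceil)^\kappa$ by nonnegative vectors.
Translation multiplies all values at a given $f$ by the same scalar, and so cannot increase the rank.
Thus the box has rank at least $|S|/H^\kappa$ in the quotient field.
A minor that is nonzero there is nonzero in $\F_q[X]$.
\end{IEEEproof}

\begin{theorem}\label{thm:large}
Suppose that $P$ is full, that $1\leq\kappa\leq s$ is an integer, and that $0<\eta\leq1/2$.
Put
\[
\lambda=\lceil\kappa\log_2q\rceil,\qquad H=\lceil8\alpha s\kappa\lambda/\eta\rceil,\qquad\beta=2^s/(2H)^\kappa,
\]
and suppose further that $q\geq264\,\alpha s^2\lambda^3\log_2(8\alpha)/\eta$.
If $\beta\geq2$, then $P$ is $(q^\kappa,\eta)$-expanding.
If $\beta<2$, then $\Gamma(S)\geq\beta|S|/8$ for every set $S$ of at most $q^\kappa$ columns.
\end{theorem}

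\begin{IEEEproof}
Let $\Delta=\lfloor\alpha(\kappa q/H+s)\rfloor$.
Because $m\geq q/(2s)$, the hypotheses give
\begin{equation}\label{eq:budget}
\frac{64\lambda^3\alpha\log_2(8\alpha)+2\Delta\lambda}{m}\leq\frac{132\,\alpha s^2\lambda^3\log_2(8\alpha)}{q}+\frac{4\alpha s\kappa\lambda}{H}\leq\eta .
\end{equation}

Fix $S$ with $|S|\leq q^\kappa$.
We remove columns from it in stages.
Let $S'\neq\emptyset$ be the set that remains, and let $\mathcal{B}$ be a set of monomials supplied for $S'$ by Lemma~\ref{lem:frob}.
Let $\mathcal{C}$ consist of the products of a member of $\mathcal{B}$ with a multilinear monomial in $Y_\kappa,\dots,Y_{s-1}$.
Then $|\mathcal{C}|\geq\beta|S'|$, and every value of a member of $\mathcal{C}$ has degree at most $\Delta$.
Let $r$ be the rank over $\F_q(X)$ of the matrix of these values on $S'$.
If $r>|\mathcal{C}|/2$, we stop.

Suppose that $r\leq|\mathcal{C}|/2$.
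Choose $r$ members of $S'$ whose vectors of values span those of all the others.
Consider the combinations $Q$ of $\mathcal{C}$ whose coefficients are polynomials in $X$ of degree at most $\Delta$.
Since $|\mathcal{C}|(\Delta+1)>r(2\Delta+1)$, some nonzero $Q$ has value zero at the $r$ chosen members, and hence throughout $S'$.
Among such $Q$, choose one for which the largest index $j$ of a variable $Y_j$ that occurs is least.
As $\mathcal{B}$ is independent on $S'$, we have $\kappa\leq j<s$.
Therefore $Q=AY_j+R$, where $A\neq0$ and $R$ are combinations of the same kind in earlier variables.
By minimality, some $f\in S'$ has $A_f\neq0$.
Remove every such $f$, and assign to it the set $Z_f=\{b:A_f(\gamma^{b-j})=0\}$, a union of at most $2\Delta$ residue classes modulo $q-1$.

The process ends with a set $S_1$ of removed columns and a set $S_2$ of remaining ones.
If $u,v\in S_1$ agree on $[b-s,b)$ and differ at $b$, then $b\in Z_u\cup Z_v$.
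This follows, as in Lemma~\ref{lem:predict}, from the equation used at the first stage at which one of them was removed.

\emph{The removed columns.}
Apply Lemma~\ref{lem:runs} to $S_1$ with $w=\lambda$.
(If $\lambda>\alpha$, distinct columns never agree at $\lambda$ consecutive places, and we take $E_f=\emptyset$.)
Declare row $i$ lost for $f$ if $is\in E_f$ or if $Z_f$ meets $[is,is+\lambda)$.
By (\ref{eq:budget}), at most $\eta m$ rows are lost for $f$.
Suppose that distinct $u,v\in S_1$ share a symbol in row $i$.
Either they agree on $[is,is+\lambda)$, or their first disagreement in that interval is at some $b\geq is+s$.
In both cases the row is lost for one of them.
Hence $\Gamma(S_1)\geq(1-\eta)|S_1|$.

If $\beta\geq2$, then $r\leq|S'|\leq|\mathcal{C}|/2$ at every stage.
So $S_1=S$, and the first assertion follows.

\emph{The remaining columns.}
If $S_2\neq\emptyset$, its matrix of values has rank $r>\beta|S_2|/2$.
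Take a nonsingular $r\times r$ submatrix.
Its determinant has degree at most $r\Delta$.
At $X=\gamma^{is}$ the values at $f$ depend only on $\pi_i(f)$, so the submatrix has rank at most $|\pi_i(S_2)|$ there.
The determinant therefore vanishes at $\gamma^{is}$ to order at least $r-|\pi_i(S_2)|$.
Summing over $i$ and using (\ref{eq:budget}), we find
\[
\Gamma(S_2)\geq r(1-\Delta/m)\geq r/2\geq\beta|S_2|/4 .
\]
One of $S_1$ and $S_2$ contains at least half of $S$, so $\Gamma(S)\geq\min(1/4,\beta/8)\,|S|$.
This is the second assertion.
\end{IEEEproof}

\subsection{An Obstruction in Small Characteristic}

The preceding proofs gain only a factor of two from most of the $s$ coordinates of a symbol, although each coordinate can take $q$ values.
We now show that in characteristic two nothing more is available.
The reason is that all dilates of a suitably sparse polynomial lie in one coset of a small additive group.

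\begin{theorem}\label{thm:obstruction}
Suppose that $\F_q$ has characteristic $p$, and that positive integers $\kappa$ and $e$ satisfy $2\kappa p^{e-1}\leq\alpha$ and $\kappa e\geq s$.
Then:
\begin{itemize}
\item[(i)] There are two disjoint nonempty sets of at most $q^\kappa$ columns that have the same multiset of symbols in every row of $P$.
Consequently no column replacement into $P$ has $(\ell_0,q^\kappa)$-recoverability, and $P$ is not $(2q^\kappa,\eta)$-expanding for any $\eta<1/2$.
\item[(ii)] There is a set $S$ of exactly $q^\kappa$ columns with $\Gamma(S)\leq q^\kappa p^{s-\kappa e}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $o_1,\dots,o_\kappa$ be the $\kappa$ smallest positive integers not divisible by $p$; each is less than $2\kappa$.
The set $\mathcal{E}=\{o_lp^j:1\leq l\leq\kappa,\ 0\leq j<e\}$ consists of $w=\kappa e$ distinct integers between $1$ and $\alpha-1$.
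The $w+1$ elements $\gamma^{-\nu}$ with $\nu\in\mathcal{E}\cup\{0\}$ are therefore distinct.
Solving a Vandermonde system, we obtain $c_\nu\in\F_q$ such that
\[
h(X)=X^{\alpha-1}+\sum_{\nu\in\mathcal{E}}c_\nu X^{\alpha-1-\nu}
\]
satisfies $h[b]=0$ for $0\leq b<w$.
Moreover $h[w]\neq0$, because the Vandermonde matrix on all $w+1$ elements is nonsingular.

The map $y\mapsto y^p$ is additive, so
\[
G=\Bigl\{\sum_{l=1}^{\kappa}\sum_{j=0}^{e-1}c_{o_lp^j}\,y_l^{p^j}X^{\alpha-1-o_lp^j}\ :\ y_1,\dots,y_\kappa\in\F_q\Bigr\}
\]
is an additive group of at most $q^\kappa$ columns.
It does not contain $X^{\alpha-1}$.
For $a\in\mathbb{Z}$ put
\[
h_a(X)=\gamma^{a(\alpha-1)}h(\gamma^{-a}X)=X^{\alpha-1}+\sum_{\nu\in\mathcal{E}}c_\nu\gamma^{a\nu}X^{\alpha-1-\nu}.
\]
Taking $y_l=\gamma^{ao_l}$ shows that $h_a\in X^{\alpha-1}+G$.
Also $h_a[b]=0$ for $b\in[a,a+w)$, while $h_a[a+w]\neq0$.

\emph{Proof of (i).}
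Because $w\geq s$, adding $h_{is}$ is a bijection from $G$ to $X^{\alpha-1}+G$ that preserves the symbol in row $i$.
The indicator vectors of these two sets thus have the same projections.
Their union $S$ has $\Gamma(S)\leq|S|/2$.

\emph{Proof of (ii).}
The $w-s+1$ polynomials $h_a$ with $is+s-w\leq a\leq is$ lie in the kernel of $\pi_i$.
They are linearly independent: if $a$ is the least index that occurs in a nontrivial combination, then only $h_a$ contributes to its value at $\gamma^{a+w}$.
Their differences therefore generate a subgroup of $G\cap\ker\pi_i$ of order $p^{w-s}$.
Let $S$ be any additive group of columns that contains $G$ and has order $q^\kappa$.
Then $|\pi_i(S)|\leq q^\kappa p^{s-w}$ for every $i$.
\end{IEEEproof}

The construction also applies to multiplicity codes.
When $\kappa e>s$, choose the $c_\nu$, not all zero, so that $\sum_\nu c_\nu X^{\alpha-1-\nu}$ is divisible by $(X-1)^s$.
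Then $G$ contains a nonzero multiple of $(X-y)^s$ for every nonzero $y\in\F_q$.
Hence the hypothesis of large characteristic in \cite{KT} cannot simply be dropped.

\subsection{The Threshold in Characteristic Two}

\begin{theorem}\label{thm:sharp}
Fix $\rho>1$ and $0<\eta<1/2$.
Suppose that $\alpha\to\infty$, that $q=\alpha^{\rho+o(1)}$ is a power of two, that $s=\alpha^{o(1)}$ and $s/\log\alpha\to\infty$, and that $P$ is full.
Then:
\begin{itemize}
\item[(i)] The largest $t$ for which $P$ is $(t,\eta)$-expanding is $2^{(\rho+o(1))s}$.
So is the largest $t$ for which some column replacement into $P$ has $(\ell_0,t)$-recoverability.
\item[(ii)] Uniformly for integers $1\leq\kappa\leq s$,
\[
\min_{|S|=q^\kappa}\Gamma(S)=q^\kappa\min\{1,2^s\alpha^{-\kappa}\}\,\alpha^{o(\kappa)} .
\]
\end{itemize}
The lower bounds in (i) and (ii) hold in every characteristic.
\end{theorem}

\begin{IEEEproof}
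Uniformly for $\kappa\leq s$, the quantities in Theorem~\ref{thm:large} satisfy $\lambda=\alpha^{o(1)}$ and $2H=\alpha^{1+o(1)}$, and its hypothesis on $q$ holds for large $\alpha$.
This gives the lower bound in (ii).
It also shows that $P$ is $(q^\kappa,\eta)$-expanding for some $\kappa=(1-o(1))s/\log_2\alpha$, and then $q^\kappa=2^{(\rho+o(1))s}$.

The support $S$ of a nonzero signal whose projections all vanish has $\Gamma(S)\leq|S|/2$.
So $(2t,\eta)$-expansion gives $(\ell_0,t)$-recoverability with identity matrices as ingredients.
This completes the lower bounds in (i).

For the upper bounds put $e=\lfloor\log_2(\alpha/s)\rfloor=(1-o(1))\log_2\alpha$, so that $\kappa2^e\leq\alpha$ for all $\kappa\leq s$.
Theorem~\ref{thm:obstruction}(i) with $\kappa=\lceil s/e\rceil$ gives the upper bounds in (i).
By Theorem~\ref{thm:obstruction}(ii) when $\kappa e\geq s$, and trivially otherwise, the minimum in (ii) is at most $q^\kappa\min\{1,2^{s-\kappa e}\}$.
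\end{IEEEproof}

At the threshold, the number of symbols is $q^s=t^{(1+o(1))\log_2\alpha}$, which is superpolynomial in $t$.

\section{Folded Hash Families for Recovery}\label{sec:recovery}

\subsection{Locating Candidate Columns}

Each ingredient matrix reports a short list of significant symbols, and we must find the columns that meet many of these lists.
When there are enough rows, a single multilinear equation extends one symbol to an entire column.

\begin{lemma}\label{lem:algorithm}
Let $\ell$ be a positive integer and put $\mu=\lceil\log_2(4\ell\alpha/s)\rceil$.
Suppose that $s>\mu$ and $ms>8\mu\alpha^2$.
Given sets $V_0,\dots,V_{m-1}$ of at most $\ell$ symbols each, all columns $f$ with $\pi_i(f)\in V_i$ for at least $m/2$ rows $i$ can be found deterministically with a number of field operations polynomial in $\ell$, $\alpha$, and $m$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta=\lfloor ms/(8\alpha)\rfloor$, so that $2^{\mu+1}(\Delta+1)>\ell m$.
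By linear algebra, find a nonzero $Q$, multilinear in $Y_0,\dots,Y_\mu$ and of degree at most $\Delta$ in $X$, with $Q(\gamma^{is},y_0,\dots,y_\mu)=0$ for all $i$ and all $(y_0,\dots,y_{s-1})\in V_i$.
Put $Q^{(\mu)}=Q$.
For $j=\mu,\dots,0$, let $Q^{(j-1)}$ be the coefficient of $Y_j$ in $Q^{(j)}$ if that coefficient is nonzero, and let $Q^{(j-1)}=Q^{(j)}$ otherwise.
Then $Q^{(-1)}$ is a nonzero member of $\F_q[X]$.

Let $f$ be one of the columns sought.
Its value $Q_f=Q(X,f(X),f(\gamma X),\dots)$ has at least $m/2$ roots and degree at most $\Delta+(\mu+1)\alpha<m/8+m/4$, so $Q_f=0$.
Hence there is a $j\geq0$ with $Q^{(j)}_f=0$ and $Q^{(j-1)}_f\neq0$.
For this $j$ we have $Q^{(j)}=AY_j+R$, where $A=Q^{(j-1)}$ and $R$ involve only earlier variables.
Whenever $A_f(\gamma^b)\neq0$,
\begin{equation}\label{eq:recurrence}
f[b+j]=-\frac{R(\gamma^b,f[b],\dots,f[b+j-1])}{A(\gamma^b,f[b],\dots,f[b+j-1])}.
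\end{equation}

The polynomial $A_f$ has at most $\Delta+\mu\alpha<ms/(4\alpha)$ roots.
A given root is of the form $\gamma^b$ with $b\in[is,is+\alpha)$ for at most $\lceil\alpha/s\rceil\leq2\alpha/s$ rows $i$.
Fewer than $m/2$ rows are affected in this way, so some row $i$ with $\pi_i(f)\in V_i$ is unaffected.
Starting from $\pi_i(f)$, the recurrence (\ref{eq:recurrence}) then yields $f[is],\dots,f[is+\alpha-1]$, and these values determine $f$.

The algorithm runs (\ref{eq:recurrence}) for every $j$, every $i$, and every starting symbol in $V_i$, and abandons a run if a denominator vanishes.
It interpolates each completed run and tests the resulting column.
\end{IEEEproof}

\subsection{Signals with Noise}

\begin{theorem}\label{thm:noise}
Suppose that $P$ is $(3t,1/8)$-expanding and satisfies the hypotheses of Lemma~\ref{lem:algorithm} with $\ell=4t$.
Let $B$ be the column replacement of $A^0,\dots,A^{m-1}$ into $P$, and let $\mathbf{x}$ be any signal.
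Further suppose that for each $i$ a recovery algorithm for $A^i$, applied to $A^i\Pi_i\mathbf{x}$, returns a $t$-sparse vector $\mathbf{z}_i$ with $\|\mathbf{z}_i-\Pi_i\mathbf{x}\|_1\leq\epsilon$.
Then a $3t$-sparse vector $\mathbf{x}^*$ with
\[
\|\mathbf{x}-\mathbf{x}^*\|_1\leq19\bigl(\epsilon+\sigma_t(\mathbf{x})\bigr)
\]
can be computed from $\mathbf{z}_0,\dots,\mathbf{z}_{m-1}$ in time polynomial in $t$, $\alpha$, $m$, $\log q$, and the bit length of their entries.
\end{theorem}

\begin{IEEEproof}
We begin with the collision estimate of \cite{Berinde}.
For a $3t$-sparse vector $\mathbf{v}$ and any sets $W_i$ of symbols,
\begin{equation}\label{eq:rip}
\sum_i\|(\Pi_i\mathbf{v})_{|W_i}\|_1\geq\sum_f|v_f|\cdot|\{i:\pi_i(f)\in W_i\}|-\frac m4\|\mathbf{v}\|_1 .
\end{equation}
To see this, order the support of $\mathbf{v}$ by decreasing $|v_f|$, and let $n_f$ count the rows in which $f$ shares a symbol with an earlier column.
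By expansion, the first $j$ of the $n_f$ sum to at most $mj/8$.
Partial summation then gives $\sum_fn_f|v_f|\leq(m/8)\|\mathbf{v}\|_1$.
The magnitude of a sum is at least the total magnitude of its terms, less twice the total magnitude of all but the first.
This proves (\ref{eq:rip}).

Start with $T=\emptyset$, and maintain the sets $V_i=\operatorname{supp}(\mathbf{z}_i)\cup\pi_i(T)$.
While some $f\notin T$ has $\pi_i(f)\in V_i$ for at least $m/2$ rows, add one such $f$ to $T$.
Each addition increases $\sum_i|V_i|$ by at most $m/2$, so $\Gamma(T)\leq t+|T|/2$ throughout.
If $|T|$ reached $3t$, expansion would give $21t/8\leq5t/2$, which is false.
Hence the process stops with $|T|<3t$.
At all times $|V_i|\leq4t$, so Lemma~\ref{lem:algorithm} carries out each step.

Write $\sigma=\sigma_t(\mathbf{x})$.
Among the indices of the $t$ largest coordinates of $\mathbf{x}$ in magnitude, let $U$ consist of those outside the final set $T$.
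Let $W_i$ be the complement of the final set $V_i$.
Every $f\in U$ has $\pi_i(f)\in W_i$ for more than $m/2$ rows.
On $W_i$ both $\mathbf{z}_i$ and $\Pi_i\mathbf{x}_{|T}$ vanish, so $\|(\Pi_i\mathbf{x}_{|U})_{|W_i}\|_1\leq\epsilon+\sigma$.
Applying (\ref{eq:rip}) to $\mathbf{x}_{|U}$ gives $\|\mathbf{x}_{|U}\|_1\leq4(\epsilon+\sigma)$, and thus
\[
\|\mathbf{x}-\mathbf{x}_{|T}\|_1\leq4\epsilon+5\sigma .
\]

Let $\mathbf{x}^*$ minimize $\sum_i\|\Pi_i\mathbf{x}^*-\mathbf{z}_i\|_1$ among the vectors supported on $T$.
This is a linear program with $O(tm)$ variables and constraints.
The vector $\mathbf{x}_{|T}$ shows that the minimum is at most $5m(\epsilon+\sigma)$.
Applying (\ref{eq:rip}) with each $W_i$ equal to the set of all symbols, we obtain $(3m/4)\|\mathbf{x}^*-\mathbf{x}_{|T}\|_1\leq10m(\epsilon+\sigma)$.
The result follows, since $5+40/3<19$.
\end{IEEEproof}

Projection does not increase $\sigma_t$.
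Ingredient algorithms with error $O(\sigma_t)$ therefore give $\|\mathbf{x}-\mathbf{x}^*\|_1=O(\sigma_t(\mathbf{x}))$ for every signal.

To meet the hypotheses for a given dimension $n\geq2$ and sparsity $t\leq n$, take $s=2\lceil\log_2(16t\log_2n)\rceil$ and $\alpha=\max(s,\lceil\log_2n\rceil)$, and pad the signal with zeros.
By Theorem~\ref{thm:log}, some $m=O(\log^3n)$ suffices, with any prime power $q$ such that $ms<q\leq2ms$.
Apart from the time spent on the ingredient matrices, recovery then takes time polynomial in $t$, $\log n$, and the precision.

\section{Conclusion}\label{sec:conclusion}

Folding by a factor logarithmic in the sparsity turns the linear hash family of \cite{CHS} into a lossless expander, with a number of rows within a polylogarithmic factor of the least possible.
With somewhat more rows, the same algebra gives hierarchical recovery in the presence of noise.
In characteristic two, and in the range of Theorem~\ref{thm:sharp}, the amount of folding required is determined asymptotically.
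The resulting alphabet is superpolynomial in the sparsity.

Two questions remain.
For a fixed odd characteristic $p$, Theorems~\ref{thm:large} and~\ref{thm:obstruction} locate the logarithm of the threshold in the same range only to within a factor $\log_2p$.
Over prime fields the obstruction disappears, and we do not know whether lossless expansion continues up to $q^{\Omega(s)}$.
It would also be useful to know whether the bound (\ref{eq:cube}) on the number of rows can be attained, up to a constant, with logarithmic folding.

\end{document}
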